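# Sharp Bounds on Prediction Error When Using Impulse Response/Equilibrium Data for Nonlinear RC Ladders

Claude

*Autonomous unpublished manuscript*

**Abstract.** An impulse response/equilibrium model (IREM) is built from the equilibrium curve of a system and its small-signal responses. This paper determines how well such data can predict the large-signal behavior of a ladder of linear resistors and nonlinear capacitors. The ladder has bounded total resistance and uniformly regular capacitor laws, but its order and layout are unknown. It is driven from rest by a smooth current over a finite horizon. If the laws lie in a known $J$-dimensional space, then any such ladder that fits $J$ small-signal step responses to within $\epsilon$ predicts every voltage to within $C/\log(1/\epsilon)$, with $C$ independent of the order. No predictor improves this rate, even for a single material and with data at all equilibria. When the capacitance varies over the range swept by the input, the exponent of the logarithm is optimal for the terminal voltage alone.

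## I. Introduction

This paper is about predicting a nonlinear system from experiments made near its equilibria. A predictive controller for fast charging needs the response of a battery to large currents, including internal voltages that no sensor measures. The data that are easiest to obtain are an equilibrium curve and the responses to small steps. Vincent and Wakin [1] study the impulse response/equilibrium model (IREM) formed from these data, and bound its prediction error when the system itself has the IREM structure. They note that in practice the steps are repeated at several states of charge and the responses are scheduled.

Our goal is to find out how much these data say about a system that is not an IREM and whose nonlinearity need not be mild. We consider the resistor–capacitor (RC) ladder

$$
c_i(v_i)\,\dot v_i=\iota_{i-1}-\iota_i\quad(0\le i\le N),\qquad
\iota_i=\frac{v_i-v_{i+1}}{\xi_{i+1}-\xi_i}\quad(0\le i<N), \tag{1}
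$$

where $\iota_{-1}=u$ is the applied current, $\iota_N=0$, and $y=v_0$ is the measured voltage. The positions $0=\xi_0<\dots<\xi_N$ are resistances measured from the terminal, and $\xi_N$ is called the length. The function $c_i>0$ is the incremental capacitance of node $i$.

With charge $x(t)=\int_0^tu$, the equilibrium voltage is $\phi(x)$, where $\phi$ is the inverse of $e\mapsto\sum_i\int_0^ec_i$. The linearization at $e=\phi(x)$ has step response

$$
h(t;e)=\phi'(x)\,t+\int_0^t g(t';e)\,dt' .
$$

The functions $\phi$ and $g$ are the IREM data in continuous time.

As an example, (1) is the transmission line model of a porous electrode [2], with nonlinear storage. If the electrode blends $J$ materials with known laws $\gamma_1,\dots,\gamma_J$, each $c_i$ is an unknown combination of them. The loading may change abruptly from node to node, and $N$ may be arbitrarily large. A useful bound therefore cannot depend on $N$ or on smoothness in space.

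We give such a bound for ladders of bounded length with uniformly regular laws, driven from rest by a smooth current over a finite horizon. Like the bounds of [1], it applies to any estimate that fits the data. For $J$ known materials, a fit of $\epsilon$ on $J$ step responses gives prediction error $O(1/\log(1/\epsilon))$ at every depth. We also prove a matching lower bound, which applies to every predictor that uses these data and hence to every scheduling rule. For the terminal voltage, the worst-case error changes from $O(\epsilon)$ for a linear material to $(\log(1/\epsilon))^{-1+o(1)}$ for a smooth material whose capacitance varies over the range swept by the input.

It is well known that frozen linearizations do not determine a general nonlinear or parameter-varying system [3], [4]. Analytic families of fixed dimension are determined by finitely many exact experiments [5], [6], and linear systems can be predicted without being identified [7]. For a linear ladder, recovery from an exact response goes back to Stieltjes. It extends to arbitrary strings through the work of Krein and de Branges [8], [9], and Kasahara proved continuity of this correspondence, without a rate [10]. Quantitative stability is known for Sturm–Liouville potentials [11], which correspond to smooth capacitance densities, and logarithmic instability is familiar from other inverse problems [12]. We know of no earlier sharp rate for arbitrary ladders, or of any for their nonlinear response.

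The proofs borrow three ideas: variation of spectral weights, as in isospectral flows [13], [14], ladders obtained by truncating a spectral measure [15], and correctors from homogenization [16].

## II. Notation

Hats mark the quantities of a second ladder, the estimate. Throughout, $0<\epsilon\le1/2$, $L=\log(1/\epsilon)$, and $\kappa\ge1$. The positive constant $C$ may change from line to line, but never depends on $\epsilon$ or on the order of a ladder. For a Lipschitz function on $[0,2]$, let

$$
\|f\|_*=\sup|f|+\sup|f'|+\operatorname{Var}f',
$$

where Var is total variation. Note that $\|f_1f_2\|_*\le C\|f_1\|_*\|f_2\|_*$.

A *profile* is a continuous function of $\xi\ge0$ that is linear between nodes and constant after the last node. The node voltages define a profile $v(\xi,t)$, the voltage at depth $\xi$. Equation (1) is equivalent to

$$
\sum_i c_i(v_i)\dot v_if(\xi_i)+\int v'f'\,d\xi=uf(0)\quad\text{for all Lipschitz }f. \tag{2}
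$$

A *linear ladder* has constant capacitances $m_i$. For such a ladder, define

$$
M(\xi)=\sum_{\xi_i\le\xi}m_i,\qquad A(\xi)=\int_0^\xi M=\sum_im_i(\xi-\xi_i)_+,
$$

$$
P(\xi,\lambda)=1-\lambda\int_0^\xi K(\eta,\lambda)\,d\eta,\qquad K(\xi,\lambda)=\sum_{\xi_i\le\xi}m_iP(\xi_i,\lambda).
$$

The values $P_i$ and $K_i$ at $\xi_i$ are polynomials in $\lambda$ of degree $i$. The modes are $e^{-\lambda_kt}P(\xi,\lambda_k)$, where $\lambda_0=0$ and $\lambda_1,\dots,\lambda_N>0$ are the zeros of $K_N$. The *spectral measure* $\mu=\sum_k\mu_k\delta_{\lambda_k}$ is defined by the first of the orthogonality relations

$$
\begin{gathered}
\sum_im_iP_i(\lambda_k)P_i(\lambda_l)=\frac{\delta_{kl}}{\mu_k},\qquad
\int P'(\xi,\lambda_k)P'(\xi,\lambda_l)\,d\xi=\frac{\lambda_k\delta_{kl}}{\mu_k},\\
\int P_iP_l\,d\mu=\frac{\delta_{il}}{m_i}.
\end{gathered}\tag{3}
$$

In particular, $1/\mu_0$ is the total capacitance. The step response and impedance are

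$$
h(t)=\int\frac{1-e^{-\lambda t}}{\lambda}\,d\mu,\qquad Z(s)=\int\frac{d\mu}{s+\lambda}=s\int_0^\infty e^{-st}h(t)\,dt .
$$

Removable singularities at $\lambda=0$ are filled in by continuity.

**Lemma 1** (Stieltjes; see [8]). *Every positive measure with $N+1$ atoms in $[0,\infty)$, one of them at zero, is the spectral measure of exactly one linear ladder with $N+1$ nodes.*

## III. Linear Case

We begin with what a single step response reveals about the interior of a linear ladder. The function $M$ is known in thermal testing as the cumulative structure function [17]. Its integral $A$ governs the voltages: under a unit current, the drop from the terminal to depth $\xi$ settles to $\xi-A(\xi)/M(\infty)$.

**Theorem 1.** *Consider two linear ladders, of any orders, with length at most one and total capacitance in $[1/\kappa,\kappa]$. If $|\hat h(t)-h(t)|\le\epsilon$ for $0\le t\le1$, then*

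$$
\max_{0\le\xi\le2}|\hat A(\xi)-A(\xi)|\le\frac{C}{\log(1/\epsilon)}, \tag{4}
$$

*where $C$ depends only on $\kappa$. Conversely, for every $\epsilon$ there is such a pair, with total capacitance one and $\int_0^\infty|\hat g-g|\,dt\le\epsilon$, for which the left side of (4) is at least $1/(CL)$.*

The proof is given in Section V. The theorem needs no separation of the poles and no lower bound on any individual resistor or capacitor.

## IV. Nonlinear Case

We now return to (1). Regularity is required of each capacitor law as a function of voltage, but no relation between neighboring nodes is imposed.

**Definition 1.** Let $r\ge3$. A ladder is *$(\kappa,r)$-regular* if its length is at most one, each $c_i$ is $C^r$, and there are weights $w_i>0$ with $\sum_iw_i=1$ such that

$$
c_i(e)\ge w_i/\kappa,\qquad |c_i^{(l)}(e)|\le\kappa w_i\qquad(e\in\mathbb R,\ 0\le l\le r).
$$

**Definition 2.** A current is *admissible* if it is $C^\infty$ on $(-\infty,T]$ and zero for $t\le0$.

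Both ladders start at rest at the same voltage, taken to be zero, and receive the same admissible current. The prediction error over all outputs, measured and unmeasured, is

$$
\Delta=\max_{0\le\xi\le1,\ 0\le t\le T}|\hat v(\xi,t)-v(\xi,t)|.
$$

The main result consists of an upper bound and a lower bound.

**Theorem 2.** *Consider two $(\kappa,r)$-regular ladders, an admissible current $u$, and test voltages $e_1,\dots,e_J$ such that*

$$
|\hat h(t;e_l)-h(t;e_l)|\le\epsilon\qquad(0\le t\le1,\ 1\le l\le J).
$$

- *Suppose all $c_i$ and $\hat c_i$ lie in a $J$-dimensional space $\mathcal F$ of $C^3$ functions, and no nonzero member of $\mathcal F$ vanishes at all the test voltages. Then*
$$\Delta\le \frac{C}{\log(1/\epsilon)}.$$
- *Suppose instead that $J\ge r\ge4$, and the test voltages are equally spaced from $-V$ to $V$, where $|v|\le V$. Then*
$$\Delta\le C\left(\frac{J^3}{\log(1/\epsilon)}+J^{3-r}\right).$$

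*The constant depends only on $\kappa$, $r$, $T$, $\max|u'''|$, and either $\mathcal F$ and the test voltages or $V$.*

Neither the current nor the nonlinearity is assumed small. The first case uses one experiment per material, and suitable test voltages always exist. The second case needs no knowledge of the materials, and $J\approx L^{1/r}$ experiments give error $O(L^{-1+3/r})$.

For the lower bound, fix a $C^\infty$ law $\gamma$ with $\gamma\ge1/\kappa$ and $|\gamma^{(l)}|\le\kappa$ for $0\le l\le r$.

**Definition 3.** Two ladders form an *$\epsilon$-close pair* if each has length at most one and laws of the form $m_i\gamma$ with $\sum_im_i=1$, and

$$
\int_0^\infty|\hat g(t;e)-g(t;e)|\,dt\le\epsilon\qquad\text{for every }e\in\mathbb R .
$$

Such ladders are $(\kappa,r)$-regular and have exactly the same $\phi$. Their step responses agree to within $\epsilon$ at all times and all equilibria.

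**Theorem 3.** *Let $u$ be any admissible current that is not identically zero.*

- *For every $\epsilon$ there is an $\epsilon$-close pair with $\Delta\ge1/(CL)$.*
- *Suppose $\gamma(\phi(x(t)))$ is not constant on $[0,T]$, and let $p>1$. For every $\epsilon$ there is an $\epsilon$-close pair with*
$$\max_{0\le t\le T}|\hat y(t)-y(t)|\ge\frac1{CL^{p}}.$$

*The constants depend only on $\gamma$, $u$, $T$, and $p$.*

The data of one ladder in the pair are $\epsilon$-accurate data for the other. Every predictor therefore makes at least half the stated error on one of them. If $\mathcal F$ contains such a law $\gamma$, the best worst-case error in the first case of Theorem 2 is exactly of order $1/\log(1/\epsilon)$.

The second statement has no linear counterpart. For constant $\gamma$, convolution gives $|\hat y-y|\le\epsilon\max|u|$, however different the two interiors are. Nonlinearity brings the uncertainty about the interior to the terminal.

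## V. Proofs of Theorems 1, 2, and 3

The plan for Theorem 1 is to join the two spectral measures by a segment and to bound the rate of change of $A$ along it. The first lemma collects some identities.

**Lemma 2.** *For a linear ladder,*

$$
\xi_i=\int\frac{1-P_i^2}{\lambda}\,d\mu=\int\frac{(1-P_i)^2}{\lambda}\,d\mu. \tag{5}
$$

*If the total capacitance is one, let $j=1-M$ and $\langle f\rangle=\sum_im_if(\xi_i)$, and let $a$ be the profile with $a'=-j$ and $\langle a\rangle=0$. Then $a=\sum_{k\ge1}\mu_kP(\cdot,\lambda_k)/\lambda_k$, and*

$$
a(0)=\int j^2\,d\xi=\sum_{k\ge1}\frac{\mu_k}{\lambda_k},\qquad \int j(1-j)\,d\xi=\sum_{k\ge1}\frac1{\lambda_k}. \tag{6}
$$

*Proof.* We have $(1-P_i)/\lambda=\sum_{l<i}(\xi_i-\xi_l)m_lP_l$. By (3), this polynomial has integral $\xi_i$ and is orthogonal to $P_i$, which gives (5).

Next, $\int a'f'\,d\xi=f(0)-\langle f\rangle$ for all $f$. Taking $f=P(\cdot,\lambda_k)$ gives the expansion of $a$, and taking $f=a$ completes the first identity in (6). For the second, compare coefficients of $\lambda$ in $K_N=\prod_{k\ge1}(1-\lambda/\lambda_k)$, using $P=1-\lambda A+O(\lambda^2)$ and $\langle A\rangle=\int j(1-j)\,d\xi$. ∎

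The sum $\sum_{k\ge1}\mu_k/\lambda_k$ is unchanged when all capacitances are scaled. Hence it is at most the length for every linear ladder.

**Lemma 3.** *Given two linear ladders, let $\sigma=\hat\mu-\mu$, and consider the ladder with spectral measure $\mu_\tau=\mu+\tau\sigma$. For $0<\tau<1$ its parameters are rational in $\tau$, and, with $M_i=M(\xi_i)$,*

$$
\partial_\tau M_i=-\int K_i^2\,d\sigma,\qquad \partial_\tau\xi_i=\int\frac{1-P_i^2}{\lambda}\,d\sigma. \tag{7}
$$

*At a fixed $\xi$ that is not a node,*

$$
\partial_\tau A(\xi)=\int\frac{P(\xi,\lambda)K(\xi,\lambda)-M(\xi)}{\lambda}\,d\sigma. \tag{8}
$$

*As $\tau\to0$, the first $N+1$ positions and capacitances converge to those of the first ladder, and the remaining capacitances tend to zero. The analogous statement holds as $\tau\to1$. In particular, $A(\xi)$ is continuous in $\tau\in[0,1]$.*

*Proof.* The support of $\mu_\tau$ is fixed for $0<\tau<1$. The $P_i$ are its orthogonal polynomials, normalized by $P_i(0)=1$, so rationality follows from (3) and (5).

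By (3), $\int K_iQ\,d\mu_\tau=Q(0)$ for every polynomial $Q$ of degree at most $i$. Differentiate with $Q$ fixed, and then set $Q=K_i$. Since $K_i(0)=M_i$, this gives the first formula in (7). The second follows from (5), because $(\partial_\tau P_i)/\lambda$ is a polynomial of degree less than $i$.

Differentiating $A=\int_0^\xi M$, including the motion of the jumps, now gives

$$
\partial_\tau A=\int\Big(-\int_0^\xi K^2\,d\eta+\sum_{\xi_i\le\xi}m_i\frac{P_i^2-1}{\lambda}\Big)d\sigma .
$$

This is (8), since $PK=\sum_{\xi_i\le\xi}m_iP_i^2-\lambda\int_0^\xi K^2\,d\eta$.

Finally, the Gram matrix of $1,\lambda,\dots,\lambda^N$ under $\mu$ is nonsingular. Thus $P_i$, $m_i$, and $\xi_i$ converge for $i\le N$ as $\tau\to0$. The total capacitance $1/\mu_\tau(\{0\})$ converges to that of the first ladder, so none is left for the other nodes. ∎

The next estimate controls the fast modes in (8). It holds for every ladder with the same constant.

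**Lemma 4.** *For every linear ladder, $\xi\ge0$, and $S>0$,*

$$
\int\frac{\sqrt\lambda\,|P(\xi,\lambda)K(\xi,\lambda)|}{\lambda+S}\,d\mu\le\frac1{\sqrt S}.
$$

*Proof.* Define

$$
f(\eta)=\int\frac{P(\xi,\lambda)P(\eta,\lambda)}{\lambda+S}\,d\mu,\qquad
Q(\eta)=\int\frac{\lambda K(\xi,\lambda)K(\eta,\lambda)}{\lambda+S}\,d\mu .
$$

Put $X=f(\xi)$ and $Y=Q(\xi)$, and write $Q(\eta)=\sum_{\xi_i\le\eta}m_ib_i$. By (3) and $P'=-\lambda K$,

$$
\int f'^2+S\sum_im_if(\xi_i)^2=X,\qquad S\int Q^2+\sum_im_ib_i^2=Y.
$$

The product rule and the Cauchy–Schwarz inequality give

$$
XY=\int_0^\xi f'Q+\sum_{\xi_i\le\xi}m_if(\xi_i)b_i\le\sqrt{XY/S}.
$$

Thus $\sqrt{XY}\le S^{-1/2}$. The integral in the lemma is at most $\sqrt{XY}$. ∎

*Proof of (4).* Since $0\le A,\hat A\le2\kappa$ on $[0,2]$, we may assume that $L$ is large.

**The data.** Both step responses lie between $0$ and $\kappa t+1$. Taking Laplace transforms,

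$$
|\hat Z(s)-Z(s)|\le\epsilon+Ce^{-s}\le C\epsilon\qquad(s\ge L). \tag{9}
$$

In the sector $|\arg(s-L)|\le7\pi/8$ we have $|s+\lambda|\ge(L+\lambda)\sin(\pi/8)$, so $|\hat Z-Z|\le C$ there. The three-lines theorem in the variable $\log(s-L)$ gives

$$
|\hat Z(s)-Z(s)|\le C\epsilon^{1/7}\qquad\text{when }\arg(s-L)=\pm3\pi/4. \tag{10}
$$

Let $\Sigma=\{\lambda:|\arg(\lambda+L)|\le\pi/4\}$. If $F$ is analytic on $\Sigma$ and is $O(|\lambda|^{-2})$ at infinity, then Cauchy's formula and (10) yield

$$
\Big|\int F\,d\sigma\Big|\le C\epsilon^{1/7}\int_{\partial\Sigma}|F|\,|d\lambda|. \tag{11}
$$

Now fix $\tau\in(0,1)$ and a point $\xi\le2$ that is not a node of the intermediate ladder. Let $\tau_*=\min(\tau,1-\tau)$, $H(\lambda)=P(\xi,\lambda)K(\xi,\lambda)$, and $M=M(\xi)=H(0)$. For an integer $n\ge2$, split the integrand of (8) as

$$
\frac{H-M}{\lambda}=\frac{(1-\pi_n)H}{\lambda}+\frac{\pi_nH-M}{\lambda},\qquad
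\pi_n(\lambda)=e^{-\lambda/n}\sum_{l<n}\frac{(\lambda/n)^l}{l!}.
$$

**Fast modes.** For $\lambda\ge0$, $1-\pi_n$ is the probability that a Poisson variable with mean $\lambda/n$ is at least $n$. Its second factorial moment shows that $1-\pi_n\le\min(1,2\lambda^2/n^4)$. Hence

$$
\frac{1-\pi_n}{\lambda}\le\frac{4\sqrt\lambda}{n(\lambda+n^2)}.
$$

Also $|\sigma|\le\mu_\tau/\tau_*$. By Lemma 4 with $S=n^2$, the first term contributes at most $4/(n^2\tau_*)$.

**Slow modes.** The intermediate ladder may be long, but its total capacitance is at most $\kappa$. Up to sign, the coefficient of $\lambda^l$ in $P(\xi,\lambda)$ is a sum over sets of $l$ nodes. Each term is the product of their capacitances and of $l$ distances whose sum is at most two. The coefficient is therefore at most $(2\kappa)^l/(l!)^2$ in magnitude, and

$$
|H(\lambda)|\le\kappa e^{4\sqrt{2\kappa|\lambda|}}\le\kappa e^{|\lambda|/(10n)+80\kappa n}.
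$$

On $\Sigma$ we have $\operatorname{Re}\lambda\ge|\lambda|/\sqrt2-2L$. Since $|\sum_{l<n}z^l/l!|\le2^ne^{|z|/2}$, it follows that

$$
|\pi_n|\le2^ne^{2L/n-|\lambda|/(5n)}.
$$

Apply (11) to $F=(\pi_nH-M)/\lambda+M/(\lambda+2L)$, and apply (9) at $s=2L$ to remove the added fraction. The second term of the splitting then contributes at most $C\epsilon^{1/7}e^{C_1n+2L/n}$, where $C_1=82\kappa$.

**Integration.** Choose $n=\lfloor(L+\log(1/\tau_*))/(14C_1)\rfloor$. Then $L/n\le C$, and

$$
|\partial_\tau A(\xi)|\le\frac{C}{\tau_*(L+\log(1/\tau_*))^2}+C\Big(\frac\epsilon{\tau_*}\Big)^{1/14}.
$$

The right side has integral at most $C/L$ over $0<\tau<1$. By rationality, all but finitely many points $\xi$ are nodes for only finitely many $\tau$. This proves (4) at those points, and continuity gives it at the rest. ∎

The passage to nonlinear ladders uses one energy estimate several times. Write $\|z\|_w^2=\sum_iw_iz(\xi_i)^2$.

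**Lemma 5.** *On a ladder of length at most one, let $z$ be a profile that is $C^1$ in $t$, vanishes at $t=0$, and satisfies*

$$
\sum_ib_i(t)\dot z_if(\xi_i)+\int z'f'\,d\xi=U(t)f(0)+\sum_iw_id_i(t)f(\xi_i)
$$

*for all Lipschitz $f$. Suppose $\sum_iw_i=1$, $b_i\ge w_i/\kappa$, $U(0)=0$, and $\|d\|_w\le\alpha_1(t)\|z\|_\infty+\alpha_2(t)$. Then*

$$
\max_{t\le T}\|z\|_\infty^2+\int_0^T\|\dot z\|_w^2\le C\exp\Big(C\int_0^T\alpha_1^2\Big)\int_0^T(\dot U^2+\alpha_2^2),
$$

*where $C$ depends only on $\kappa$ and $T$.*

*Proof.* Let $E(t)=\kappa^{-1}\int_0^t\|\dot z\|_w^2+\frac12\int z'^2\,d\xi$. Since $\|z\|_\infty\le\|z\|_w+(\int z'^2)^{1/2}$, we have $\|z\|_\infty^2\le CE$. Taking $f=\dot z$ gives

$$
E(t)\le U(t)z_0(t)-\int_0^t\dot Uz_0+\int_0^t\|d\|_w\|\dot z\|_w .
$$

By Young's inequality, $E(t)\le C\int_0^t(\dot U^2+\alpha_2^2)+C\int_0^t(1+\alpha_1^2)E$. Gronwall's inequality finishes the proof. ∎

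Let $A(\xi;e)$ denote the function $A$ of the linearization at $e$.

**Lemma 6.** *For a regular ladder and an admissible current,*

$$
\max_{t\le T}\big(\|v\|_*+\|\dot v\|_*\big)+\int_0^T\|\ddot v\|_*^2\le C. \tag{12}
$$

*Given a second regular ladder, let $B(\xi,e)=\hat A(\xi;e)-A(\xi;e)$. If $|\partial_e^lB|\le\delta$ for $0\le l\le3$, $0\le\xi\le2$, and $e$ in the range of $v$, then $\Delta\le C\delta$. The constants depend only on $\kappa$, $T$, and $\max|u'''|$.*

*Proof.* Apply Lemma 5 to (2) and its first two time derivatives, in turn.

- For $z=v$, we have $d=0$.
- For $z=\dot v$, we have $w_id_i=-c_i'\dot v_i^2$. Take $\alpha_1=\kappa\|\dot v\|_w$, which is bounded in $L^2$ by the first step.
- For $z=\ddot v$, we have $w_id_i=-3c_i'\dot v_i\ddot v_i-c_i''\dot v_i^3$. Both $\alpha_1$ and $\alpha_2$ are bounded by the second step.

Thus $v$, $\dot v$, and $\ddot v$ are bounded, and so is $\int_0^T\|\partial_t^3v\|_w^2$. The slope of $v$ jumps by $c_i(v_i)\dot v_i$ at each $\xi_i>0$ and vanishes after the last node. Differentiating this statement in time gives (12).

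For the comparison, fix $t$ and define

$$
D(f)=\sum_i\hat c_i\big(v(\hat\xi_i)\big)f(\hat\xi_i)-\sum_ic_i\big(v(\xi_i)\big)f(\xi_i).
$$

Evaluate all partial derivatives of $B$ at $(\xi,v(\xi))$. One integration by parts gives

$$
D(f)=f(2)B_\xi(2,v(2))-\int_0^2(f'B_\xi+fv'B_{\xi e})\,d\xi .
$$

The boundary factor is $B(2,v(2))-B(1,v(2))$, which is at most $2\delta$ in magnitude. In the integral, substitute

$$
B_\xi=\frac{d}{d\xi}B-v'B_e,\qquad B_{\xi e}=\frac{d}{d\xi}B_e-v'B_{ee},
$$

and integrate the total derivatives by parts. By (12), this shows that $|D(f)|\le C\delta\|f\|_*$. The same bound holds for the functional $D_1$ formed with $c_i'$ and $\hat c_i'$, using $B_e$ in place of $B$.

Put $R(f)=D(f\dot v)$, so that $\partial_tR(f)=D(f\ddot v)+D_1(f\dot v^2)$. Define the corrector

$$
\chi(\xi)=-R\big(\min(\xi,\cdot)\big).
$$

Both $\chi$ and $R(1)$ vanish at $t=0$ and are bounded by $C\delta$. Their time derivatives are bounded by $C\delta(1+\|\ddot v\|_*)$.

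Since $\int\chi'f'\,d\xi=R(1)f(0)-R(f)$, equation (2) becomes

$$
\sum_i\big(\hat c_i(v)\dot vf\big)(\hat\xi_i)+\int(v+\chi)'f'\,d\xi=(u+R(1))f(0).
$$

In particular, $v+\chi$ is a profile on the second ladder. Subtract this equation from (2) for $\hat v$. Then $z=\hat v-v-\chi$ satisfies the equation of Lemma 5 with $b_i=\hat c_i(\hat v_i)$, $U=-R(1)$, and

$$
\hat w_id_i=-\hat c_i(\hat v)\dot\chi-\big(\hat c_i(\hat v)-\hat c_i(v)\big)\dot v\qquad\text{at }\hat\xi_i .
$$

We may take $\alpha_1=C$ and $\alpha_2=C\delta(1+\|\ddot v\|_*)$. Hence $|z|\le C\delta$, and $\Delta\le C\delta$. ∎

*Proof of Theorem 2.* By (4), $|B(\xi,e_l)|\le C/L$ at every test voltage.

In the first case, $B(\xi,\cdot)\in\mathcal F$. The values at the test voltages define a norm on $\mathcal F$, and the range of $v$ is bounded by (12). Lemma 6 therefore applies with $\delta=C/L$.

In the second case, $|\partial_e^rB|\le4\kappa$. Lagrange interpolation at $r$ consecutive test voltages gives $|\partial_e^lB|\le C(J^l/L+J^{l-r})$ on $[-V,V]$ for $l\le3$. Lemma 6 again gives the result. ∎

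It remains to prove the lower bounds. For a linear ladder with total capacitance one, put

$$
I=\langle a^3\rangle .
$$

This number will appear in the nonlinear terminal response. The next lemma shows how it changes when spectral weight is removed.

**Lemma 7.** *In Lemma 3, suppose $\sigma=-\nu$, where $\nu$ is a positive measure on $[1,\infty)$, and let $\omega=\int\lambda^{-1}d\nu$. If the intermediate ladder has total capacitance one and $\int j\,d\xi\le1$, then*

$$
\partial_\tau I\ge\int\Big(\frac3{\lambda^2}\int P^2j^3\,d\xi-\frac6{\lambda^3}\sum_im_ij(\xi_i-)P_i^2\Big)d\nu-C\omega,
$$

*where $C$ is absolute and $j(0-)=1$.*

*Proof.* The derivative is linear in $\nu$, so it suffices to take $\nu=\delta_\lambda$ for a positive eigenvalue $\lambda$.

Complete the graph of $M$ to a staircase from $(0,0)$ to $(\xi_N,1)$. Extend $K$ and $j$ linearly along its vertical edges. All integrals in this proof are taken along the staircase. With $H=PK$, we have

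$$
dP=-\lambda K\,d\xi,\qquad dK=P\,dM,\qquad da=-j\,d\xi,\qquad dj=-dM,
$$

$$
dH=P^2dM-\lambda K^2d\xi,\qquad H\,dM=\tfrac12d(K^2),\qquad H\,d\xi=-\tfrac1{2\lambda}d(P^2).
$$

At the start, $K=0$ and $P=1$. At the end, $K=j=0$. Also $|a|\le\int j\,d\xi\le1$.

Integration by parts gives $I=a(0)^3-3\int a^2j^2d\xi$. Since $a=a(0)-\xi+A$, formulas (6)–(8) give

$$
\partial_\tau a=-\frac{H+j}{\lambda},\qquad \partial_\tau M_i=K_i^2,\qquad \partial_\tau\xi_i=\frac{P_i^2-1}{\lambda}.
$$

Differentiating $I$, including the motion of the jumps of $j$, we obtain

$$
\begin{aligned}
\frac\lambda6\,\partial_\tau I
&=\int aj^2H\,d\xi-\int a^2j\,dH+O(1)\\
&=-\int H\,(aj^2d\xi+a^2dM)+O(1)\\
&=\frac1{2\lambda}\int P^2(j^3d\xi+2aj\,dM)-\int K^2aj\,d\xi+O(1)\\
&=\frac1{2\lambda}\int P^2j^3d\xi+\frac1\lambda\int aj\,dH+O(1).
\end{aligned}
$$

The second and third lines are integrations by parts. In the same way,

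$$
\int aj\,dH=\int H(j^2d\xi+a\,dM)=-\frac1\lambda\int P^2j\,dM+\frac12\int K^2j\,d\xi+O(1).
$$

Drop the nonnegative integral of $K^2j$, and bound $j$ by $j(\xi_i-)$ on each vertical edge. ∎

The following pair of ladders is used for all three lower bounds. The first ladder has many fast modes that barely reach the terminal, and the second is obtained by deleting them.

**Lemma 8.** *For every sufficiently large $n$ there are two linear ladders, with total capacitance one and length at most two, such that $\nu=\mu-\hat\mu$ is a positive measure on $[1,\infty)$ and*

$$
\int\frac{d\nu}\lambda\le e^{-n},\qquad \max_{0\le\xi\le1}|\hat A-A|\ge\frac1{Cn},\qquad \hat I-I\ge\frac1{Cn}.
$$

*Proof.* Let $N=2n$, $\xi_i=i/(4n)$ for $i<N$, and $\xi_N=1$. Let

$$
m_i=\frac1{32n}\quad(i<n),\qquad m_i=\frac1{256n}\quad(n\le i<N),\qquad m_N=\frac{247}{256}.
$$

**Hidden modes.** Put $\Lambda=2048n^2$, and call an eigenvalue *hidden* if it is at least $\Lambda$. The Rayleigh quotient $\int f'^2/\langle f^2\rangle$ is at most $2\Lambda$ on all profiles. It equals $\Lambda$ on profiles supported at the nodes $n,n+2,\dots$ up to $N-2$. By the minimax principle there are at least $n/4$ hidden eigenvalues, so the sum of their reciprocals is at least $1/(Cn)$.

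For hidden $\lambda$, we have $|P_1|\ge15$ and

$$
P_{i+1}+P_{i-1}=\Big(2-\frac\lambda{128n^2}\Big)P_i\qquad(1\le i<n).
$$

Thus $|P_i|\ge13^i$ for $i\le n$, and each hidden weight is at most $32n\cdot169^{1-n}$. Let $\nu$ be the hidden part of $\mu$. Then $\omega=\int\lambda^{-1}d\nu\le e^{-n}$. Define the second ladder by $\hat\mu=\mu-\nu$. The atom at zero is unchanged, so the total capacitance is one.

**The last node.** Let $\theta(\lambda)=\prod(1-\lambda/\lambda_k)$, with the product over hidden eigenvalues. The function $\theta P_N$ vanishes at those eigenvalues and equals one at zero. It is $\hat\mu$-orthogonal to all polynomials of degree less than $\hat N$. Therefore $\hat P_{\hat N}=\theta P_N$ on the support of $\hat\mu$.

Every positive eigenvalue is at least one by (6), so $0\le\theta\le1-1/(Cn)$ at all of them. By convexity, $(1-\theta P_N)^2\le1+(1-P_N)^2$ there. Now (5) and (6) show that the second ladder has length at most two. By (3),

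$$
\frac1{m_N}-\frac1{\hat m_{\hat N}}=\int(1-\theta^2)P_N^2\,d\mu\ge\frac1{Cn}\Big(\frac1{m_N}-1\Big).
$$

Hence $\hat m_{\hat N}\ge m_N+1/(Cn)$.

**The intermediate ladders.** For the first ladder, $\int j^2>0.93$, $\int j(1-j)<0.036$, and $\int j\le1$. By (6), the first of these integrals decreases by at most $\omega$ along $\mu_\tau=\mu-\tau\nu$, and the second does not increase. For all $\tau\in[0,1]$ it follows that

$$
\int j\,d\xi\le1,\qquad j>\tfrac12\ \text{ on }[0,\tfrac78]. \tag{13}
$$

Indeed, $j(7/8)\le1/2$ would give $\int j^2\le7/8+\int j(1-j)<0.911$, which is impossible for large $n$.

In particular, the last node of the second ladder lies beyond $7/8$. Since $M=1-m_N$ on $[1/2,1)$,

$$
\hat M-M\le-\frac1{Cn}\quad\text{on }[\tfrac12,\tfrac78]. \tag{14}
$$

Integrating (14) proves the bound on $\hat A-A$.

**The third moment.** With $P$ taken on the intermediate ladder, define

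$$
W(\xi)=\int_0^1\!\!\int\frac{P(\xi,\lambda)^2}{2\lambda^2}\,d\nu\,d\tau\ge0 .
$$

Since $(P^2)'=-2\lambda PK$, integrating (8) in $\xi$ and $\tau$ gives

$$
W(\xi)=\int_0^\xi(\hat A-A)+O(\omega)\qquad(0\le\xi\le1).
$$

The integral on the right is therefore at least $-C\omega$, and its second derivative satisfies (14). Comparison with a parabola on $[1/2,7/8]$ yields $\int_0^{7/8}W\,d\xi\ge1/(Cn)$.

Now integrate the inequality of Lemma 7 over $0<\tau<1$. The function $I$ is continuous at the endpoints, by Lemma 3 and $|a|\le1$. By (13), the positive term contributes at least $\frac34\int_0^{7/8}W\,d\xi$.

For the negative term, monotonicity of $j$ and (13) give $m_i\le j(\xi_i-)\le\min(1,1/\xi_i)$. By (7), $\int\lambda^{-1}P_i^2\,d\nu=\partial_\tau\xi_i+\omega$. Its total contribution is thus at most

$$
\frac6{\Lambda^2}\sum_{i=0}^N\int_0^1\min(1,\xi_i^{-2})\,(\partial_\tau\xi_i+\omega)\,d\tau\le\frac{6(N+1)(2+\omega)}{\Lambda^2}\le\frac C{n^3}.
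$$

Hence $\hat I-I\ge1/(Cn)$ for large $n$. ∎

*Proof of the converse in Theorem 1.* Take $n=\max(n_0,\lceil L\rceil)$ in Lemma 8, with $n_0$ a large constant, and multiply all positions by $\beta\in(0,1/2]$. Both $\hat A-A$ and $\int|\hat g-g|\,dt=\int\lambda^{-1}d\nu$ scale by $\beta$. The choice $\beta=1/2$ gives the claim. ∎

*Proof of Theorem 3.* Use the same scaled ladders, with laws $m_i\gamma$ and $\hat m_i\gamma$. Multiplying all capacitances by $\gamma(e)$ only rescales time in the step response. These ladders therefore form an $\epsilon$-close pair for every $\beta\le1/2$. Let $\Gamma(e)=\int_0^e\gamma$, so that $\phi=\Gamma^{-1}$.

**All outputs.** Choose $t_*$ with $x(t_*)\ne0$, and let $G=\Gamma(v(\cdot,t_*))$. Conservation of charge gives $\langle G\rangle=x(t_*)$. By (12), the oscillation of $G$ is at most $C\beta$. Fix $\beta$, independently of $n$, so small that $|G|\ge|x(t_*)|/2$. Then $\|1/G\|_*\le C$.

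Integrate (2) over $[0,t_*]$ for each ladder and subtract. After integrating $(\hat v-v)'f'$ by parts in $\xi$, we obtain

$$
\Big|\sum_i\hat m_i(fG)(\hat\xi_i)-\sum_im_i(fG)(\xi_i)\Big|\le C\Delta\|f\|_* .
$$

With $f(\eta)=(\xi-\eta)_+/G(\eta)$, the left side is $|\hat A(\xi)-A(\xi)|$ for the scaled linear ladders. Its maximum is at least $\beta/(Cn)$, so $\Delta\ge1/(CL)$.

**Terminal voltage.** We expand in $\beta$, using the unscaled positions. Equation (2) reads

$$
\langle f\,\partial_t\Gamma(v)\rangle+\beta^{-1}\int v'f'\,d\xi=uf(0).
$$

Let $\mathcal Gz$ be the profile with mean zero that satisfies $\int(\mathcal Gz)'f'\,d\xi=\langle(z-\langle z\rangle)f\rangle$ for all $f$. Then $\|\mathcal Gz\|_\infty\le4\|z\|_\infty$ and $(\mathcal Gz)(0)=\langle az\rangle$.

Write formally $v=\sum_l\beta^lv^{[l]}$ and $\Gamma(v)=\sum_l\beta^lz^{[l]}$ at the nodes. The equation holds at every order if

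$$
v^{[0]}=\phi(x),\qquad v^{[1]}=ua,\qquad v^{[l]}=\bar v^{[l]}(t)-\mathcal G\dot z^{[l-1]}\quad(l\ge2),
$$

where the scalar $\bar v^{[l]}$ is determined by $\langle z^{[l]}\rangle=0$. By induction, each coefficient and each of its time derivatives is bounded independently of $n$. All coefficients vanish at $t=0$.

The sum truncated at order $q$ leaves a residual $O(\beta^q)$ per unit capacitance. Lemma 5, applied on the scaled ladder to the difference between $v$ and this sum, gives

$$
y(t)=\sum_{l\le q}\beta^lv^{[l]}(0,t)+O(\beta^q), \tag{15}
$$

uniformly in $n$ and $\beta$.

With $\gamma$ and its derivatives evaluated at $\phi(x(t))$, we have $z^{[1]}=\gamma ua$ and

$$
z^{[2]}=\gamma v^{[2]}+\tfrac12\gamma'u^2a^2,\qquad
z^{[3]}=\gamma v^{[3]}+\gamma'ua\,v^{[2]}+\tfrac16\gamma''u^3a^3 .
$$

Also $\langle av^{[2]}\rangle=-\frac d{dt}(\gamma u)\,\langle a\,\mathcal Ga\rangle$, and $\langle a\,\mathcal Ga\rangle=\sum_{k\ge1}\mu_k/\lambda_k^3$. Substituting into $v^{[3]}(0,t)=\bar v^{[3]}-\partial_t\langle az^{[2]}\rangle$ gives

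$$
v^{[3]}(0,t)=\Psi(t)\,I+\Psi_1(t)\sum_{k\ge1}\frac{\mu_k}{\lambda_k^3},\qquad
\Psi=-\frac{2\gamma''u^3}{3\gamma}-\gamma'u\dot u,
$$

where $\Psi_1$ does not depend on the ladder.

Observe that $\frac d{dt}(\gamma'^2u^3)=-3\gamma'u\Psi$. If $\Psi$ vanished identically, so would $\gamma'u$, and $\gamma(\phi(x(t)))$ would be constant. We may therefore fix $t_*$ with $\Psi(t_*)\ne0$. The two sums multiplying $\Psi_1$ differ by at most $e^{-n}$. By Lemma 8, if $n_0$ is large enough, the coefficient of $\beta^3$ in $\hat y(t_*)-y(t_*)$ has magnitude at least $1/(Cn)$.

Fix $q>3$ with $q/(q-3)\le p$. All norms on polynomials of degree at most $q$ are equivalent, so (15) implies

$$
\sup_{0<\beta\le\beta_0}|\hat y(t_*)-y(t_*)|\ge\frac{\beta_0^3}{Cn}-C\beta_0^q\qquad(\beta_0\le1/2).
$$

Take $\beta_0$ to be a small constant times $n^{-1/(q-3)}$. The right side is then at least $n^{-q/(q-3)}/C\ge1/(CL^p)$. ∎

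## VI. Conclusion

We have determined how accurately IREM data predict a regular nonlinear RC ladder of unknown order. For known materials, one small-signal experiment per material gives error $O(1/\log(1/\epsilon))$ in all voltages. Experiments at further equilibria cannot improve this worst-case rate. For a material that is nonlinear over the range swept by the input, they cannot improve its exponent even at the terminal. A guarantee that scales as a power of $\epsilon$ therefore requires more knowledge of the interior, or data beyond the small-signal responses.

The bounds assume linear resistors, no branching, continuous-time records, and smooth currents applied from rest over a finite horizon. They hold for any regular ladder that fits the data, and the cost of computing such a fit has not been addressed.

## References

[1] T. L. Vincent and M. B. Wakin, "Bounds on prediction error when using an impulse response/equilibrium model structure," arXiv:2605.30691, 2026.

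[2] R. de Levie, "On porous electrodes in electrolyte solutions: I. Capacitance effects," *Electrochim. Acta*, vol. 8, 1963.

[3] W. J. Rugh and J. S. Shamma, "Research on gain scheduling," *Automatica*, vol. 36, 2000.

[4] Z. Alkhoury, M. Petreczky, and G. Mercère, "Comparing global input-output behavior of frozen-equivalent LPV state-space models," *IFAC-PapersOnLine*, vol. 50, 2017.

[5] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *J. Nonlinear Sci.*, vol. 12, 2002.

[6] G. S. Alberti, D. Poletti, S. Sanna, and M. Santacesaria, "Analytic inverse problems with finitely many random measurements," arXiv:2608.14324, 2026.

[7] J. Stevens and J. Coulson, "Informativity for data-driven prediction," arXiv:2604.11726, 2026.

[8] I. S. Kac and M. G. Krein, "On the spectral functions of the string," *Amer. Math. Soc. Transl. Ser. 2*, vol. 103, 1974.

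[9] H. Dym and H. P. McKean, *Gaussian Processes, Function Theory, and the Inverse Spectral Problem*. Academic Press, 1976.

[10] Y. Kasahara, "Spectral theory of generalized second order differential operators and its applications to Markov processes," *Japan. J. Math.*, vol. 1, 1975.

[11] M. Marletta and R. Weikard, "Weak stability for an inverse Sturm–Liouville problem with finite spectral data and complex potential," *Inverse Problems*, vol. 21, 2005.

[12] N. Mandache, "Exponential instability in an inverse problem for the Schrödinger equation," *Inverse Problems*, vol. 17, 2001.

[13] J. Moser, "Finitely many mass points on the line under the influence of an exponential potential: an integrable system," *Lecture Notes in Physics*, vol. 38, Springer, 1975.

[14] R. Beals, D. H. Sattinger, and J. Szmigielski, "Multipeakons and the classical moment problem," *Adv. Math.*, vol. 154, 2000.

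[15] L. Borcea, V. Druskin, and L. Knizhnerman, "On the continuum limit of a discrete inverse spectral problem on optimal finite difference grids," *Comm. Pure Appl. Math.*, vol. 58, 2005.

[16] A. Bensoussan, J.-L. Lions, and G. Papanicolaou, *Asymptotic Analysis for Periodic Structures*. North-Holland, 1978.

[17] V. Székely and T. Van Bien, "Fine structure of heat flow path in semiconductor devices: a measurement and identification method," *Solid-State Electron.*, vol. 31, 1988.
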